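\documentclass{amsart}
\usepackage{amssymb}
\usepackage{hyperref}
\swapnumbers
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\bP}{{\mathbf P}}
\newcommand{\bQ}{{\mathbf Q}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title[Sharp synchronization thresholds]{Sharp synchronization thresholds for inhomogeneous random walks on $GL(d,\R)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study products of independent, not necessarily identically distributed, $d\times d$ matrices which are uniformly bounded together with their inverses. Hafouta obtained the CLT with optimal rates, however slowly the variance diverges, under an average logarithmic contraction assumption. That assumption makes projective orbits merge exponentially fast. We determine how far the speed of merging can be relaxed.

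Let $\Delta_n$ be the supremum of the expected distances between two projective orbits after $n$ consecutive steps. If the contraction assumption fails, then $\Delta_n\geq c/n$ in every dimension, and $\Delta_n\geq c/\sqrt n$ if $d=2$. The first order is attained for every $d\geq3$ and the second for $d=2$, by walks whose variance diverges and which violate the CLT. Thus a hypothesis $\Delta_n=O(a_n)$ gives the CLT for all walks with divergent variance if and only if it already implies the contraction assumption.

We also show that if $d\geq3$, $\Delta_n=O(n^{-\beta})$ with $1/2<\beta<1$, and the variance is of order $n$, then the best possible CLT rate in the first Wasserstein distance is $n^{1/2-\beta}$.
\end{abstract}

\maketitle

\section{Introduction}
A sum of independent uniformly bounded random variables obeys the central limit theorem (CLT) as soon as its standard deviation $\sigma_n$ diverges, and by the Berry-Esseen theorem the error is $O(\sigma_n^{-1})$. The speed at which $\sigma_n$ grows plays no role. For the non-commutative analogue $S_n=\ln\|g_n\cdots g_1x_0\|$, with independent invertible matrices $g_j$, the summands depend on each other through the direction of $g_k\cdots g_1x_0$. Limit theorems are proved by showing that this direction forgets its initial value. We ask how fast it has to do so.

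For iid strongly irreducible and proximal matrices with an exponential moment, the loss of memory is exponential by the work of Le Page \cite{LP}, see also \cite{BL}. Under polynomial moments, Cuny, Dedecker and Jan \cite{CDJ} obtained polynomial estimates. Such estimates suffice for the CLT and for Berry-Esseen theorems \cite{CDJ,CDMP}. Barrientos and Malicet \cite{BM2} recently replaced irreducibility and proximality by simplicity of the top Lyapunov exponent. Without simplicity, folded Gaussian limits occur \cite{FK,BQ}. For iid random maps, exponential synchronization has been deduced from qualitative synchronization in \cite{GS,BM1} and \cite[Corollary 4.1]{BM2}, where local contraction or negative Lyapunov exponents are assumed.

In the non-stationary case, Gorodetski, Kleptsyn and Monakov \cite{GKM} proved a CLT in $SL(2,\R)$ under conditions that force linear growth of the variance. Hafouta \cite{H1,H2} obtained the rate $O(\sigma_n^{-1})$ for uniformly bounded matrices in every dimension, with no condition on the growth of $\sigma_n$. His hypothesis is an average logarithmic contraction, Assumption \ref{Ass} below. In the proofs of the abstract results of \cite{H1}, its role is to make two projective orbits merge exponentially fast, uniformly in the starting points and the starting time. Experience with weakly dependent sequences suggests that fast polynomial merging should be enough, and should cover more walks.

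In this paper we show that it covers no new walks, and we locate the threshold exactly. For uniformly bounded matrices, the expected distance $\Delta_n$ between two orbits either decays exponentially, in which case Hafouta's assumption holds, or is at least $c/n$. When $d=2$ the gap is wider, and the second alternative is $\Delta_n\geq c/\sqrt n$. We assume no stationarity, irreducibility or local contraction. At the rate $n^{-1/2}$ for $d=2$, and at the rate $n^{-1}$ for $d\geq3$, we construct walks with $\sigma_n\to\infty$ that violate the CLT. The failure at the rate $n^{-1}$ can only be seen in the regime of slowly growing variance opened in \cite{H1}: our example has $\sigma_n\asymp\ln n$, and we prove that at this rate the CLT holds whenever $\sigma_n/\ln n\to\infty$.

The results are stated in Section \ref{Sec2}. In Section \ref{Sec3} we prove the lower bounds on $\Delta_n$, and a normal approximation bound which shows that our examples are extremal. The examples are constructed in Section \ref{Sec4}.

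Our approach to the bound $c/n$ is elementary. We compare the sums of the projective derivatives over consecutive blocks of time. For $d=2$ we pass to a stationary random environment in which the contraction is exactly critical. The unitary representation method of Furstenberg \cite{Fu} and Virtser \cite{Vi}, used for non-stationary products by Goldsheid \cite{Go}, then makes the matrices triangular. In each of the remaining cases an obstruction of diffusive size appears. For $d\geq3$ there is room for one more coordinate, which follows a heavy tailed recursion of Kesten's type \cite{Ke}. It makes orbits merge faster than diffusion allows, although the matrices are bounded.

\section{Preliminaries and main results}\label{Sec2}

\subsection{The setup and the contraction assumption}
Throughout the paper $d\geq2$, and $g_1,g_2,\dots$ are independent random elements of $GL(d,\R)$ such that, for some constant $K$,
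\begin{equation}\label{Bound}
\max(\|g_j\|,\|g_j^{-1}\|)\leq K\quad\text{a.s., for all }j.
\end{equation}
Write $g_{j,n}=g_{j+n-1}\cdots g_j$. Given a unit vector $x_0$, put
$$
S_n=\ln\|g_{1,n}x_0\|,\qquad \sigma_n^2=\Var(S_n),\qquad F_n(t)=\P(S_n-\E S_n\leq t\sigma_n).
$$
We denote by $\cN$ a standard normal variable and by $\Phi$ its distribution function. The CLT means that $F_n\to\Phi$. The norms $\|F_n-\Phi\|_\infty$ and $\|F_n-\Phi\|_1$ are the Kolmogorov distance and the first Wasserstein distance. The letters $c,C$ denote positive constants which may change from line to line.

The distance between the directions of two nonzero vectors is $d(x,y)=\frac{\|x\wedge y\|}{\|x\|\|y\|}$. The following is the standing assumption of \cite{H1}. We do not impose it.

\begin{assumption}[Average logarithmic contraction]\label{Ass}
For some $n_0\geq1$ and $\delta>0$, all $j$, and all $x,y$ with $d(x,y)>0$,
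$$
\E\ln\frac{d(g_{j,n_0}x,g_{j,n_0}y)}{d(x,y)}\leq-\delta.
$$
\end{assumption}

We measure the speed of synchronization by
$$
\Delta_n=\sup_{j}\sup_{x,y\neq0}\E\, d(g_{j,n}x,g_{j,n}y),\qquad \Theta_n=\sum_{k=0}^{n-1}\Delta_k.
$$
Here $\Delta_0=1$, and conditioning on the first matrix shows that $\Delta_{n+1}\leq\Delta_n$.

\subsection{Lower bounds on the speed of synchronization}

\begin{theorem}\label{Gap}
Suppose that \eqref{Bound} holds.

(i) If Assumption \ref{Ass} holds, then $\Delta_n\leq Ce^{-cn}$.

(ii) If Assumption \ref{Ass} fails, then
$$
\Delta_n\geq\frac{\ln2}{K^2n}\quad\text{for every }n\geq1.
$$

(iii) If $d=2$ and Assumption \ref{Ass} fails, then $\inf_{n\geq1}\sqrt n\,\Delta_n>0$.
\end{theorem}

Part (i) is known, see \cite{H1} and \cite[Lemma 3.1]{H2}. By part (ii), the inequality $K^2n\Delta_n<\ln2$ for a single $n$ implies Assumption \ref{Ass}, whatever the dimension. The constant in (iii) depends on the sequence, and our proof gives no estimate for it.

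\subsection{Sharpness, and the threshold for the CLT}

\begin{theorem}\label{Ex}
In each of the following cases there are independent matrices satisfying \eqref{Bound}, and a unit vector $x_0$, with the stated properties.

(i) For $d=2$: the $g_j$ are iid, $\Delta_n\asymp n^{-1/2}$, $\sigma_n\asymp\sqrt n$, and $S_n/\sqrt n$ converges in law to $|\cN|$.

(ii) For $d\geq3$ and $0<\beta\leq1$: we have $\Delta_n\asymp n^{-\beta}$ and $\sigma_n\asymp\sum_{k=1}^nk^{-\beta}$, and $(S_n-\E S_n)/\sigma_n$ converges in law to the uniform distribution on $\{-1,1\}$. If $\beta=1$, then $g_2,g_3,\dots$ are identically distributed.

(iii) For $d\geq3$, $1/2<\beta<1$ and $1-\beta<\gamma\leq1/2$: we have $\Delta_n\asymp n^{-\beta}$, $\sigma_n\asymp n^\gamma$ and, for all large $n$,
$$
\min\big(\|F_n-\Phi\|_\infty,\|F_n-\Phi\|_1\big)\geq c\,n^{1-\beta}\sigma_n^{-1}.
$$
\end{theorem}

\begin{corollary}\label{Cor}
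Fix $d\geq2$, and set $\beta_d=1/2$ if $d=2$ and $\beta_d=1$ if $d\geq3$. For a sequence of positive numbers $(a_n)$ the following are equivalent.

(1) $\liminf_{n\to\infty}n^{\beta_d}a_n=0$.

(2) Every independent sequence in $GL(d,\R)$ satisfying \eqref{Bound} for some $K$ and $\Delta_n=O(a_n)$ satisfies Assumption \ref{Ass}.

(3) For every such sequence, and every $x_0$ for which $\sigma_n\to\infty$, the CLT holds.
\end{corollary}

\subsection{Normal approximation beyond the threshold}
The next result shows that the examples of Theorem \ref{Ex} are extremal.

\begin{theorem}\label{Upper}
Suppose that \eqref{Bound} holds and that $\sigma_n>0$.

(i) With a constant $C$ that depends only on $K$,
$$
\|F_n-\Phi\|_\infty+\|F_n-\Phi\|_1\leq C\frac{\Theta_n}{\sigma_n}\ln\Big(2+\frac{\sigma_n}{\Theta_n}\Big).
$$

(ii) If $\Delta_n=O(n^{-\beta})$ with $0<\beta<1$, then $\|F_n-\Phi\|_1=O(n^{1-\beta}\sigma_n^{-1})$.
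\end{theorem}

\begin{remark}
Thus $\sigma_n/\Theta_n\to\infty$ implies the CLT, while in Theorem \ref{Ex} (i) and (ii) we have $\sigma_n\asymp\Theta_n$ and the CLT fails.

Now let $\Delta_n=O(n^{-\beta})$ with $1/2<\beta<1$, and let $\sigma_n\asymp\sqrt n$. If $d=2$, then Assumption \ref{Ass} holds and \cite{H1} gives the rate $n^{-1/2}$. If $d\geq3$, the best possible rate in the Wasserstein distance is $n^{1/2-\beta}$. In the Kolmogorov distance our upper and lower bounds differ by a factor $\ln n$, and we do not know whether that factor is needed.
\end{remark}

\begin{proof}[Proof of Corollary \ref{Cor}]
Theorem \ref{Gap} (ii) and (iii) show that (1) implies (2). Under Assumption \ref{Ass} the sequence $\Theta_n$ is bounded, so (2) implies (3) by Theorem \ref{Upper}. If (1) fails, then $n^{-\beta_d}=O(a_n)$, and (3) is contradicted by Theorem \ref{Ex} (i), or by Theorem \ref{Ex} (ii) with $\beta=1$.
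\end{proof}

\section{Proof of the abstract results}\label{Sec3}

\subsection{Two deterministic estimates}\label{Det}
Fix $j$ and write $G_k=g_{j,k}$. If $x,y$ are unit vectors, then $y=ax+w$ with $|a|\leq1$ and $\|w\|=d(x,y)$. Hence $\|gy\|\leq\|gx\|(1+K^2d(x,y))$ for every $g$ obeying the bound in \eqref{Bound}. Exchanging $x$ and $y$ and summing along the orbits, we get for $l\leq k$
\begin{equation}\label{Lip}
\left|\ln\frac{\|G_ky\|}{\|G_kx\|}-\ln\frac{\|G_ly\|}{\|G_lx\|}\right|\leq K^2\sum_{i=l}^{k-1}d(G_ix,G_iy).
\end{equation}

Next, let $x,v$ be orthonormal. Write $G_kv=b_kG_kx+w_k$ with $w_k\perp G_kx$, and set
$$
D_k=\frac{\|w_k\|}{\|G_kx\|}=\frac{\|G_kx\wedge G_kv\|}{\|G_kx\|^2},\qquad z_k=b_k+\mathrm iD_k.
$$
Thus $z_0=\mathrm i$, and $D_k$ is the norm of the derivative of the projective map $G_k$ at $x$ in the direction $v$. For every real $t$,
\begin{equation}\label{z}
\frac{\|G_k(v-tx)\|}{\|G_kx\|}=|z_k-t|,\qquad d\big(G_kx,G_k(v-tx)\big)=\frac{D_k}{|z_k-t|}.
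\end{equation}
Since $G_{k+1}(v-b_kx)=g_{j+k}w_k$, the first identity gives $|z_{k+1}-b_k|\leq K^2D_k$. In particular $|b_{k+1}-b_k|\leq K^2D_k$, and so
\begin{equation}\label{Step}
|z_k-b_l|\leq K^2\sum_{i=l}^{k-1}D_i\qquad(l<k).
\end{equation}

\subsection{Proof of Theorem \ref{Gap} (i) and (ii)}
The logarithm $\xi$ in Assumption \ref{Ass} satisfies $|\xi|\leq4n_0\ln K$. Under that assumption we therefore have $\E e^{s\xi}\leq1-s\delta/2$ for a small $s\in(0,1]$, uniformly in $j,x,y$. Iterating, and using $d(\cdot,\cdot)\leq d(\cdot,\cdot)^s$, we obtain (i).

For (ii), suppose that $K^2n\Delta_n<\ln2$ for some $n\geq1$. Fix $j,x,v$ as in Section \ref{Det}, and put
$$
U_m=\sum_{k=mn}^{(m+1)n-1}D_k.
$$
Fix $m\geq0$ and let $l=mn$. For $k>l$ set $V_k=\sum_{i=l}^{k-1}D_i$ and $d_k=D_k/|z_k-b_l|$. By \eqref{z}, $d_k$ is the distance between the images under $g_{j+l,k-l}$ of $G_lx$ and $G_l(v-b_lx)$. These two vectors are independent of $g_{j+l,k-l}$. Hence $\E d_k\leq\Delta_n$ for $k\geq l+n$.

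By \eqref{Step}, $V_{k+1}=V_k+D_k\leq V_k(1+K^2d_k)$. Since $V_{l+n}=U_m$ and $V_{l+2n}=U_m+U_{m+1}$, this gives
$$
\frac{U_{m+1}}{U_m}\leq\exp\Big(K^2\sum_{k=l+n}^{l+2n-1}d_k\Big)-1.
$$
The function $y\mapsto\ln(e^y-1)$ is increasing and concave on $(0,\infty)$. Therefore
$$
\E\ln\frac{U_{m+1}}{U_m}\leq\ln\big(e^{K^2n\Delta_n}-1\big)=:-\delta_0<0.
$$
It follows that $\E\ln D_{mn}\leq\E\ln U_m\leq\ln(nK^{4n})-m\delta_0$. For some $m$ this is at most $-1$, uniformly in $j,x,v$.

Finally, let $x,y$ be linearly independent unit vectors, and complete each of them to an orthonormal basis of their span. Then
$$
\frac{d(G_{mn}x,G_{mn}y)}{d(x,y)}=\frac{\|G_{mn}x\wedge G_{mn}y\|}{\|x\wedge y\|\,\|G_{mn}x\|\,\|G_{mn}y\|}
$$
is the geometric mean of the values of $D_{mn}$ for these two bases. So Assumption \ref{Ass} holds with $n_0=mn$ and $\delta=1$. \qed

\subsection{Proof of Theorem \ref{Gap} (iii)}
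Since $\Delta_n$ is positive and non-increasing, it is enough to treat large $n$, and we may assume that $\Delta_n\to0$. Then $\Theta_n=o(n)$. Dividing $g_j$ by $|\det g_j|^{1/2}$, we may also assume that it belongs to the compact set $\mathcal K=\{g:|\det g|=1,\ \|g\|\leq K\}$.

An \emph{environment} is a sequence $\omega=(\omega_k)_{k\in\Z}$ of probability measures on $\mathcal K$. The environments form a compact metrizable space, on which the shift $\theta$ acts. Under $\E_\omega$ the matrices $g_k$ are independent with laws $\omega_k$, and $G_n=g_{1,n}$. Keeping the numbers $\Delta_n$ of the original sequence, let $\Omega$ be the compact invariant set of environments for which
\begin{equation}\label{Omega}
\E_\omega\, d(g_{j,n}x,g_{j,n}y)\leq\Delta_n\quad\text{for all }j\in\Z,\ n\geq0,\ x,y\neq0.
\end{equation}

\begin{lemma}\label{Crit}
There is a $\theta$-invariant probability measure $\bP$ on $\Omega$ such that
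$$
\int\E_\omega\ln\|G_m\|\,d\bP=o(m).
$$
\end{lemma}
\begin{proof}
For $|\det G|=1$ and unit vectors $x,y$ we have $d(Gx,Gy)=d(x,y)/(\|Gx\|\|Gy\|)$. As Assumption \ref{Ass} fails, for every $n$ there are $j_n$ and a unit vector $x_n$ such that the original sequence satisfies $\E\ln\|g_{j_n,n}x_n\|\leq1$.

Let $\mu$ be the original sequence of laws, extended arbitrarily to $k\leq0$. The function $\phi_m(\omega)=\min_{\|y\|=1}\E_\omega\ln\|G_my\|$ is continuous. Cut $g_{j_n,n}$ into blocks of length $m$ and at most two shorter blocks, and condition on the past at the start of each block. Summing over the $m$ possible positions of the cuts, we obtain
$$
\sum_{i=0}^{n-1}\phi_m(\theta^{j_n-1+i}\mu)\leq C_m.
$$
Let $\bP$ be a limit point of the uniform distributions on these orbit segments. It is invariant, and $\int\phi_m\,d\bP\leq0$ for every $m$. For each fixed window, the closed condition \eqref{Omega} fails at only a bounded number of points of a segment. Hence $\bP(\Omega)=1$.

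For $\omega\in\Omega$ let $y$ attain the minimum in $\phi_m(\omega)$. Since $\|G\|\leq\sqrt2\max(\|Gy\|,\|Gy^\perp\|)$, \eqref{Lip} gives $0\leq\E_\omega\ln\|G_m\|\leq\phi_m(\omega)+K^2\Theta_m+1$.
\end{proof}

Let $\Omega_0$ be the set of $\omega\in\Omega$ for which there are non-random lines $(L_k)_{k\in\Z}$ with $g_kL_{k-1}=L_k$ a.s. By \eqref{Omega}, two such families are at distance at most $\Delta_n$ for every $n$, so the lines are unique. The conditions $\int d(gL_{k-1},L_k)\,d\omega_k(g)=0$ are closed. Thus $\Omega_0$ is compact and invariant, and $L_k(\omega)=L_0(\theta^k\omega)$ is continuous on it.

\begin{lemma}
We have $\bP(\Omega_0)=1$.
\end{lemma}
\begin{proof}
Consider the real $L^2$ space of the uniform probability measure on the projective line. For $|\det g|=1$ and unit vectors $x$, put $\pi(g)f(x)=\|g^{-1}x\|^{-1}f(g^{-1}x)$. Then $(\pi(g)f)^2dx$ is the image of $f^2dx$ under $g$. So $\pi$ is a representation by isometries, and $\langle\pi(g)1,1\rangle\geq\|g\|^{-1}$. The function $\kappa_m(\omega)=-\ln\|\E_\omega\pi(G_m)\|$ is non-negative and semicontinuous. By Jensen's inequality and independence,
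$$
\E_\omega\ln\|G_{qm}\|\geq-\ln\E_\omega\|G_{qm}\|^{-1}\geq\kappa_{qm}(\omega)\geq\sum_{i=0}^{q-1}\kappa_m(\theta^{im}\omega).
$$
Integrating and letting $q\to\infty$, we see from Lemma \ref{Crit} that $\kappa_m=0$ a.e.

Fix $\omega\in\Omega$ with $\kappa_m(\theta^i\omega)=0$ for all $m$ and $i$. Let $G=g_m\cdots g_{-m}$, and let $G'$ be an independent copy of $G$. There are unit vectors $f_i\in L^2$ such that
$$
\E_\omega\|\pi(G)f_i-\pi(G')f_i\|^2=2-2\|\E_\omega\pi(G)f_i\|^2\to0.
$$
If $\nu$ is a weak limit point of $f_i^2dx$, then $G\nu=G'\nu$ a.s. That is, $G\nu$ is non-random. The measure
$$
\nu_k:=g_k\cdots g_{-m}\nu=(g_m\cdots g_{k+1})^{-1}G\nu,\qquad |k|\leq m,
$$
is then independent of itself, so it is non-random too.

Letting $m\to\infty$ along a subsequence, we get probability measures $(\nu_k)_{k\in\Z}$ with $g\nu_{k-1}=\nu_k$ for all $g$ in the support of $\omega_k$. By \eqref{Omega}, $\iint d(x,y)\,d\nu_k(x)d\nu_k(y)\leq\Delta_n$ for every $n$. Hence every $\nu_k$ is a point mass.
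\end{proof}

For $\omega\in\Omega_0$ choose positively oriented orthonormal bases $(u_k,v_k)$ with $u_k\in L_k$. In these bases $g_k$ is a scalar multiple of
$$
\begin{pmatrix}1&c_k\\0&r_k\end{pmatrix},\qquad r_k=\frac{\det g_k}{\|g_ku_{k-1}\|^2},\qquad |c_k|\leq K^2,\quad K^{-2}\leq|r_k|\leq K^2.
$$
The pairs $(c_k,r_k)$ are independent, and the law of $r_1$ is continuous in $\omega$. In the notation of Section \ref{Det}, with $(x,v)=(u_0,v_0)$,
$$
b_n=\sum_{k=1}^nr_1\cdots r_{k-1}c_k,\qquad D_n=|r_1\cdots r_n|.
$$
Put $T_n=\ln D_n$. For an invariant probability measure $\bQ$ on $\Omega_0$, let $\lambda(\bQ)=\int\E_\omega\ln|r_1|\,d\bQ$. By \eqref{Lip} and \eqref{z}, $\E_\omega T_n\leq\E_\omega\ln|z_n|\leq K^2\Theta_n$. Also $|T_n|\leq2\ln\|G_n\|$. Therefore
\begin{equation}\label{lambda}
\lambda(\bQ)\leq0\ \text{ for every }\bQ,\qquad\lambda(\bP)=0.
\end{equation}
We distinguish two cases according to the value of $s^2=\int\Var_\omega(\ln|r_1|)\,d\bP$.

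\smallskip
\emph{Case 1: $s>0$.} Let
$$
Z=\max_{2n\leq k\leq3n}T_k-\max_{0\leq k\leq n}T_k.
$$
By invariance, $\int\E_\omega Z\,d\bP=2n\lambda(\bP)=0$. For fixed $\omega$, $Z$ is the sum of $Y=T_{2n}-T_n$ and a variable independent of $Y$. If $Y'$ is an independent copy of $Y$, then $\E_\omega(Y-Y')^4\leq Cn^2$. By H\"older's inequality,
$$
\E_\omega|Z|\geq\tfrac12\E_\omega|Y-Y'|\geq\frac{(\E_\omega(Y-Y')^2)^{3/2}}{2(\E_\omega(Y-Y')^4)^{1/2}}\geq\frac cn\Var_\omega(Y)^{3/2}.
$$
Jensen's inequality now gives $\int\E_\omega Z^+d\bP=\frac12\int\E_\omega|Z|\,d\bP\geq cs^3\sqrt n$.

On the other hand $T_k\leq\ln|z_k|$, and \eqref{Step} gives $\ln|z_n|\leq\ln(K^2n)+\max_{0\leq k\leq n}T_k$. So by \eqref{Lip},
$$
Z^+\leq\ln(K^2n)+K^2\sum_{k=n}^{3n-1}d(G_ku_0,G_kv_0).
$$
Hence $cs^3\sqrt n\leq\ln(K^2n)+2K^2n\Delta_n$, which is the required bound.

\smallskip
\emph{Case 2: $s=0$.} By continuity, all the $|r_k|$ and $D_k$ are non-random for every $\omega$ in the compact invariant set $X=\operatorname{supp}\bP$. The signs of the $r_k$ may still be random. We claim that there are an invariant probability measure $\bQ$ on $X$ with $\lambda(\bQ)=0$ and a constant $C_1$ such that
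\begin{equation}\label{Varb}
\Var_\omega(b_n)\leq C_1\sum_{k=0}^{n-1}D_k^2\quad\text{for all $n$ and $\bQ$-a.e. }\omega.
\end{equation}

The function $q(\omega)=|\E_\omega r_1|$ is continuous on $X$. It is at most $|r_1|$, with equality only if $r_1$ is non-random. Suppose first that $\int\ln q\,d\bQ\geq0$ for some invariant $\bQ$ on $X$. By \eqref{lambda}, $\lambda(\bQ)=0$ and the $r_k$ are non-random for $\bQ$-a.e.\ $\omega$. Then $b_n$ is a sum of independent terms and \eqref{Varb} follows.

Suppose next that there is no such $\bQ$. Then $\max_X\prod_{i=0}^{m-1}q\circ\theta^i<1$ for some $m$. Indeed, otherwise there are arbitrarily long orbit segments on which the product is at least $1$. As $\ln q$ is upper semicontinuous, a limit point of their empirical measures would satisfy $\int\ln q\,d\bQ\geq0$. So these products decay exponentially, uniformly on $X$, and the numbers
$$
\psi_k=\sum_{l=k+1}^n\E_\omega[r_{k+1}\cdots r_{l-1}]\,\E_\omega c_l
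$$
are bounded uniformly in $k,n$ and $\omega\in X$. The martingale $\E_\omega[b_n|g_1,\dots,g_k]=b_k+r_1\cdots r_k\psi_k$ has increments $r_1\cdots r_{k-1}(c_k+r_k\psi_k-\psi_{k-1})=O(D_{k-1})$. This proves \eqref{Varb} with $\bQ=\bP$.

Now fix $n\geq1$, and suppose that $D_n\leq\frac12\max_{0\leq k<n}D_k$ for $\bQ$-a.e.\ $\omega$. By invariance, $D_{l+n}\leq\frac12\max_{l\leq k<l+n}D_k$ for all $l\geq0$. Then $D_l\leq K^{2n}2^{-\lfloor l/n\rfloor}$, which contradicts $\lambda(\bQ)=0$. So some $\omega$ satisfies both \eqref{Varb} and $D_n>\frac12\max_{0\leq k<n}D_k$. Taking $t=\E_\omega b_n$ in \eqref{z} and using Jensen's inequality, we conclude that
$$
\Delta_n\geq\E_\omega\frac{D_n}{|z_n-t|}\geq\frac{D_n}{(D_n^2+\Var_\omega(b_n))^{1/2}}\geq(1+4C_1n)^{-1/2}.
$$
This completes the proof of Theorem \ref{Gap}. \qed

\subsection{Proof of Theorem \ref{Upper}}
As in \cite{GKM}, we repeatedly split the product into two independent parts and a remainder. We measure the distance from the normal law by the zero bias functional of Stein's method, see \cite{Gol}. Fix $n$ and write $\Theta=\Theta_n\geq1$ and $\sigma=\sigma_n$. Constants in this section depend only on $K$.

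\smallskip
\emph{Step 1: moments of blocks.} For an interval $I=(a,b]\subset(0,n]$ and a unit vector $x$, put $S_I(x)=\ln\|g_b\cdots g_{a+1}x\|$ and $Y_I=S_I(x_0)-\E S_I(x_0)$. By \eqref{Lip}, $|S_I(x)-S_I(y)|\leq K^2\sum_{k<|I|}d_k$, where $d_k=d(g_{a+1,k}x,g_{a+1,k}y)$. Use $(\sum d_k)^p\leq p!\sum_{k_1\leq\dots\leq k_p}d_{k_1}\cdots d_{k_p}$, and sum over $k_p,\dots,k_1$ in turn, conditioning on the past. This gives
\begin{equation}\label{Kac}
\E|S_I(x)-S_I(y)|^p\leq p!\,(K^2\Theta_{|I|})^p,\qquad p=1,2,\dots
\end{equation}
In particular, if $J$ immediately follows $I$, then $R=Y_{I\cup J}-Y_I-Y_J$ satisfies
\begin{equation}\label{Rem}
\|R\|_{L^3}\leq C\Theta_{|J|},\qquad\P(|R|>u\Theta)\leq Ce^{-cu}.
\end{equation}

Let $\cF_k$ be generated by $g_1,\dots,g_k$, and let $x_k=g_{1,k}x_0/\|g_{1,k}x_0\|$. Then
$$
M_k:=\E[S_n|\cF_k]=S_k+\Psi_k(x_k),\qquad\Psi_k(x)=\E S_{(k,n]}(x).
$$
By \eqref{Kac} the oscillation of $\Psi_k$ is at most $K^2\Theta$, so $|M_k-M_{k-1}|\leq C\Theta$. Up to a constant, $M_b-M_a-Y_I$ equals $S_I(x_a)-S_I(x_0)+\Psi_b(x_b)-\Psi_a(x_a)$, and its conditional mean given $\cF_a$ is zero. Hence
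\begin{equation}\label{MY}
\E\big[|M_b-M_a-Y_I|^3\,\big|\,\cF_a\big]\leq C\Theta^3.
\end{equation}

Put $v(I)=\E(M_b-M_a)^2$. This is an additive function of $I$, with $v((0,n])=\sigma^2$. For a large enough $C_0$,
\begin{equation}\label{C0}
v((k-1,k])\leq C_0\Theta^2,\qquad\big|\|Y_I\|_{L^2}-\sqrt{v(I)}\big|\leq\tfrac12\sqrt{C_0}\,\Theta.
\end{equation}
For $a<k\leq b$ the variable $Y_{(k,b]}$ is independent of $\cF_k$. So \eqref{MY} and \eqref{C0} give
$$
\E[(M_b-M_{k-1})^2|\cF_k]\leq B^2:=C(v(I)+\Theta^2).
$$
By the John-Nirenberg inequality for martingales \cite{Ga}, such a bound for all $a<k\leq b$ implies $\|M_b-M_a\|_{L^3}\leq CB$. Therefore
\begin{equation}\label{L3}
\|Y_I\|_{L^3}\leq C\big(\sqrt{v(I)}+\Theta\big).
\end{equation}

\smallskip
\emph{Step 2: the functional.} For a centered $X\in L^3$ let
$$
\chi(X)=\sup_f\big|\E[Xf(X)]-\Var(X)\E f'(X)\big|,
$$
where $f$ ranges over the functions whose derivative is $1$-Lipschitz. The solution of Stein's equation with a $1$-Lipschitz test function has a $2$-Lipschitz derivative \cite[Lemma 2.4]{CGS}. After scaling, the first Wasserstein distance between $X$ and the centered normal law of the same variance is thus at most $2\chi(X)/\Var(X)$.

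For independent $X,Y$, conditioning on each of them gives $\chi(X+Y)\leq\chi(X)+\chi(Y)$. For any centered $R$,
\begin{equation}\label{Pert}
\chi(X+R)\leq\chi(X)+C\|R\|_{L^3}(\|X\|_{L^3}+\|R\|_{L^3})^2.
\end{equation}
Indeed, affine functions $f$ contribute zero, so we may take $f(0)=f'(0)=0$. Then $|f'(x)|\leq|x|$ and $|(xf(x))'|\leq\frac32x^2$, and \eqref{Pert} follows from H\"older's inequality. Taking $X=0$ shows that $\chi(R)\leq C\|R\|_{L^3}^3$.

\smallskip
\emph{Step 3: splitting.} The theorem is trivial if $\sigma^2<4C_0\Theta^2$. Otherwise choose $L\geq1$ with $2C_0\Theta^2\leq2^{-L}\sigma^2<4C_0\Theta^2$. For $0\leq i<2^L$ let $k_i$ be the least $k\geq0$ with $v((0,k])\geq i2^{-L}\sigma^2$, and let $k_{2^L}=n$. Grouping the intervals $(k_{i-1},k_i]$ dyadically, we obtain nested partitions $\mathcal I_\ell$ of $(0,n]$ into $2^\ell$ intervals, $0\leq\ell\leq L$.

By \eqref{C0}, $v(I)/(2^{-\ell}\sigma^2)\in[1/2,3/2]$ for $I\in\mathcal I_\ell$. By \eqref{C0} and \eqref{L3}, both $\|Y_I\|_{L^2}$ and $\|Y_I\|_{L^3}$ are comparable to $2^{-\ell/2}\sigma$. The sum of $\chi(Y_I)$ over $\mathcal I_L$ is therefore at most $C\sigma^2\Theta$. Applying subadditivity, \eqref{Rem} and \eqref{Pert} at each splitting, we get for $I\in\mathcal I_0\cup\mathcal I_1$
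$$
\chi(Y_I)\leq C\sigma^2\Lambda,\qquad\Lambda=\Theta+\sum_{\ell=1}^L2^{-\ell}\sum_{J\in\mathcal I_\ell}\Theta_{|J|}.
$$
Thus $\|F_n-\Phi\|_1\leq C\Lambda/\sigma$. We always have $\Lambda\leq(L+1)\Theta\leq C\Theta\ln(2+\sigma/\Theta)$. If $\Theta_m\leq Am^{1-\beta}$ for all $m$, then by concavity $\Lambda\leq A\sum_{\ell\geq0}(2^{-\ell}n)^{1-\beta}$. This proves (ii) and the Wasserstein bound in (i).

\smallskip
\emph{Step 4: the Kolmogorov distance.} We use the smoothing effect of a convolution, in the spirit of \cite{Ma}. Write $S_n-\E S_n=Y'+Y''+R$ according to $\mathcal I_1$. Couple $Y',Y''$ with centered normal variables $N',N''$ of the same variances, so that the two pairs are independent and $\E|Y'-N'|+\E|Y''-N''|\leq C\Lambda$. The events $\{S_n-\E S_n\leq t\}$ and $\{N'+N''\leq t\}$ can differ only when
$$
|N'+N''-t|\leq3\max(|Y'-N'|,|Y''-N''|,|R|).
$$
The densities of $N'$ and $N''$ are at most $C/\sigma$. So for every $u>0$, the probability of this event is at most $C(\Lambda+u\Theta)/\sigma+Ce^{-cu}$. Take $u=C\ln(2+\sigma/\Theta)$. Finally, the standard deviation of $N'+N''$ differs from $\sigma$ by at most $C\Theta$, which costs a further $C\Theta/\sigma$. \qed

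\section{Examples}\label{Sec4}

\subsection{A family of triangular walks}
Fix $\alpha=1/10$. All the variables introduced in this paragraph are independent. The $w_k$ take the values $\pm1$, with $\P(w_k=-1)=e^\alpha\P(w_k=1)$. Thus
$$
\E e^{\alpha w_k}=1,\qquad\E e^{\theta w_k}<1\quad(0<\theta<\alpha).
$$
The vectors $\eta_k$ are uniform on $[-1,1]^{d-1}$, the $\eta_k'$ are uniform on $[-1,1]$, and the $\zeta_k$ are uniform on $\{-1,1\}$.

We use one of the two choices
\begin{align}
\tau_k&=(1-\beta)k^{-\beta},&&0<\beta\leq1,\label{tauD}\\
\tau_k&=k^{1/2-\beta}\zeta_k,&&1/2\leq\beta<1.\label{tauR}
\end{align}
For $d\geq3$ define
$$
g_k=\begin{pmatrix}1&\eta_k^{\mathsf T}\\0&h_k\end{pmatrix},\qquad
h_k=\begin{pmatrix}e^{w_k}&\eta_k'\\0&e^{\tau_k}\end{pmatrix}\oplus e^{-1}I_{d-3}.
$$
For $d=2$ we take $\beta=1/2$ and $h_k=e^{\tau_k}=e^{\zeta_k}$. In all cases \eqref{Bound} holds and $g_ke_1=e_1$. The main estimate of this section is the following.

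\begin{proposition}\label{Rate}
These walks satisfy $\Delta_n=O(n^{-\beta})$.
\end{proposition}

For $d\geq3$ the second coordinate is typically contracted, but it has rare exponentially large excursions. The first coordinate accumulates them. So an orbit is far from $e_1$ essentially only during an excursion which is close to a record. When $\tau_k=0$, this has probability of order $1/n$ at time $n$.

Fix a window $g_{j+1},\dots,g_{j+n}$ with $j\geq0$, and set
$$
W_k=\sum_{i=1}^kw_{j+i},\qquad T_k=\sum_{i=1}^k\tau_{j+i}.
$$
Constants below do not depend on $j$, $n$ or the initial vector $y$. Write $g_{j+1,k}y=(b_k,Y_k)\in\R\times\R^{d-1}$. Let $\E'$ denote the conditional expectation given all the $w_k$ and $\zeta_k$, and put $Q_k=\E'\|Y_k\|^2$. Since $b_n=b_0+\sum_{k=1}^n\langle\eta_{j+k},Y_{k-1}\rangle$ and $Q_n\leq CQ_{n-1}$,
\begin{equation}\label{b2}
\E'b_n^2=b_0^2+\frac13\sum_{k=0}^{n-1}Q_k\asymp b_0^2+\sum_{k=0}^nQ_k.
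\end{equation}

We need the following case of the Carbery-Wright inequality \cite[Theorem 8]{CW}. If $p$ is a nonzero polynomial of degree at most two in any number of independent uniform variables, then
\begin{equation}\label{CW}
\P(|p|\leq t\|p\|_{L^2})\leq C\sqrt t\qquad(t>0),
\end{equation}
with an absolute constant $C$. Under $\E'$, the variable $b_n$ is such a polynomial. Since $4\alpha<1/2$, we get $\E'|b_n|^{-4\alpha}\leq C(\E'b_n^2)^{-2\alpha}$. Also $d(g_{j+1,n}y,e_1)\leq(\|Y_n\|/|b_n|)^{2\alpha}$. So for $Y_0\neq0$ the Cauchy-Schwarz inequality yields
\begin{equation}\label{Record}
\E'd(g_{j+1,n}y,e_1)\leq C\Big(\frac{Q_n}{\max_{0\leq k\leq n}Q_k}\Big)^{\alpha}.
\end{equation}
By the triangle inequality, Proposition \ref{Rate} follows once we show that the right hand side has expectation $O(n^{-\beta})$.

\subsection{Two estimates for real random walks}

\begin{lemma}\label{Rise}
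Let $H_m^0=\max_{0\leq i\leq k\leq m}(W_k-W_i)$. For every $\theta>0$ and $m\geq1$,
$$
\E e^{-\theta H_m^0}\leq C_\theta m^{-\theta/\alpha}.
$$
Moreover, $\sum_{k\geq0}\P(W_k=l)\leq Ce^{-\alpha l}$ for all $l\in\Z$.
\end{lemma}
\begin{proof}
The walk is transient and $e^{\alpha W_k}$ is a martingale, which gives the second assertion. By optional stopping, the probability of reaching $l\geq0$ before $-1$ is at least $(1-e^{-\alpha})e^{-\alpha l}$.

The pieces of $W$ between the first visits to $0,-1,-2,\dots$ are iid up to translation. Let $H'$ be the greatest height above its starting point reached by one of the first $\lceil m|\E w_1|/2\rceil$ pieces. Outside an event of probability $e^{-cm}$, these pieces end by time $m$, and then $H_m^0\geq H'$. Hence
$$
\E e^{-\theta H_m^0}\leq e^{-cm}+\sum_{l\geq0}e^{-\theta l}\P(H'\leq l)\leq e^{-cm}+\sum_{l\geq0}e^{-\theta l}\exp(-cme^{-\alpha l}),
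$$
and this is at most $C_\theta m^{-\theta/\alpha}$.
\end{proof}

Next, let $\tilde T_k$ be a sum of $k$ independent fair signs with weights in $[\ve,1]$. Its overshoot over a level $u\geq0$ is less than $1$. Reflection at the first passage time and the classical Berry-Esseen theorem therefore give
\begin{equation}\label{Refl}
\P\Big(\max_{0\leq k\leq r}\tilde T_k<u\Big)\leq\P(|\tilde T_r|<u+1)\leq\frac{C(1+u)}{\ve\sqrt r}.
\end{equation}

\begin{lemma}\label{Interval}
Let $n\geq16$. There are an integer $m\geq1$ and $\kappa>0$, with $\kappa/m\leq Cn^{-\beta}$, for which the following holds. For each integer $i\in[n/2,n]$ there is an interval $J=[a,a+m]\subset[0,i]$ with integer endpoints, determined by $(\tau_k)$, such that
$$
\E\exp\Big(-\theta\min_{k\in J}(T_k-T_i)\Big)\leq C\kappa\qquad\text{for }\theta\in\{\alpha/2,2\alpha\}.
$$
\end{lemma}
\begin{proof}
In the case \eqref{tauD} take $m=\lceil n^\beta/8\rceil$, $\kappa=1$ and $J=[i-m,i]$. On $J$ we have $T_i-T_k\leq m(n/4)^{-\beta}\leq C$.

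In the case \eqref{tauR} put
$$
r=\lfloor n/16\rfloor,\quad\ve=(j+n)^{1/2-\beta},\quad m=\min(r,\lfloor\ve^{-2}\rfloor),\quad\kappa=\min\Big(1,\frac1{\ve\sqrt r}\Big).
$$
Then $\kappa/m\leq1/r+2\ve/\sqrt r\leq Cn^{-\beta}$. For $0\leq k\leq4r$, the reversed walk $\tilde T_k=T_{i-k}-T_i$ has weights between $\ve$ and $\min(1,2\ve)$. For integers $v\geq0$ let $\rho_v$ be the first time $k$ with $\tilde T_k\geq v$. Let $V=\lfloor\max_{0\leq k\leq3r}\tilde T_k\rfloor$ and $J=[i-\rho_V-m,i-\rho_V]$.

On $\{\rho_v\leq3r\}$ define $O_v=\max_{0\leq k\leq m}|\tilde T_{\rho_v+k}-\tilde T_{\rho_v}|$. As $m\ve^2\leq1$, Hoeffding's maximal inequality shows that $O_v$ has uniformly bounded exponential moments, conditionally on the walk up to time $\rho_v$. The expectation in the lemma is at most
$$
\sum_{v\geq0}e^{-\theta v}\,\E\big[e^{\theta O_v}\mathbf 1_{\{V=v\}}\big].
$$
In particular it is at most $C$.

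To obtain the bound $C/(\ve\sqrt r)$, split the event $\{V=v\}$ in two. By \eqref{Refl}, the part where $\rho_v>r$ contributes at most $C(1+v)/(\ve\sqrt r)$ to the last expectation. If $V=v$ and $\rho_v\leq r$, then the walk rises by less than $1+O_v$ during the $r$ steps that follow time $\rho_v+m$. Given the past, this has probability at most $C(2+O_v)/(\ve\sqrt r)$. So this part contributes at most $C/(\ve\sqrt r)$. Summing over $v$ completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{Rate}}
We may take $n\geq16$. If $d=2$, the right hand side of \eqref{Record} is $C\exp(-2\alpha\max_{k\leq n}(T_k-T_n))$. By \eqref{Refl} its expectation is $O(n^{-1/2})$.

Let $d\geq3$, and write $Y_0=(X_0,Z_0,\xi_0)\in\R\times\R\times\R^{d-3}$. The first two coordinates of $Y_k$ are
$$
X_0e^{W_k}+Z_0\sum_{i=1}^k\eta'_{j+i}e^{T_{i-1}+W_k-W_i}\qquad\text{and}\qquad Z_0e^{T_k}.
$$
Since $|W_i-W_{i-1}|=1$, it follows that
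\begin{equation}\label{Q}
Q_k\asymp X_0^2e^{2W_k}+Z_0^2P_k+\|\xi_0\|^2e^{-2k},\qquad P_k=\sum_{i=0}^ke^{2(T_i+W_k-W_i)}.
\end{equation}
The three terms are non-negative. So, for every initial vector, the right hand side of \eqref{Record} is at most a constant times
$$
f(W_n)+e^{-2\alpha n}+\Big(\frac{P_n}{\max_{k\leq n}P_k}\Big)^\alpha,\qquad f(u)=\min(1,e^{2\alpha u}).
$$
Note that $f(u)\leq e^{\theta u}$ for $0\leq\theta\leq2\alpha$. In particular $\E f(W_k)\leq e^{-ck}$, and only the last term has to be estimated.

Put
$$
H_i=\max_{0\leq l\leq k\leq i}(T_l+W_k-W_l),\qquad U_i=H_i-T_i\geq0.
$$
Then $\max_{k\leq n}P_k\geq e^{2H_n}$ and $H_n\geq\max(H_i,T_i+W_n-W_i)$. By the subadditivity of $t\mapsto t^\alpha$,
\begin{equation}\label{Sum}
\Big(\frac{P_n}{\max_{k\leq n}P_k}\Big)^\alpha\leq\sum_{i=0}^nf(W_n-W_i-U_i).
\end{equation}
As $U_i\geq0$, the terms with $i<n/2$ have total expectation $O(e^{-cn})$.

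For $i\geq n/2$ take $m,\kappa,J$ from Lemma \ref{Interval}. We have
$$
U_i\geq\min_{k\in J}(T_k-T_i)+\max_{l,k\in J,\ l\leq k}(W_k-W_l).
$$
Given $(\tau_k)$, the last term has the law of $H_m^0$. Lemmas \ref{Rise} and \ref{Interval} thus give $\E e^{-\theta U_i}\leq C\kappa m^{-\theta/\alpha}$ for $\theta\in\{\alpha/2,2\alpha\}$. With $u_l=e^{\alpha l}/m$ we obtain
$$
\E f(l-U_i)\leq C\kappa\min(u_l^{1/2},u_l^2),\qquad l\in\Z,
$$
uniformly in $i\in[n/2,n]$. Finally, $W_n-W_i$ is independent of $U_i$ and has the law of $W_{n-i}$. By the second assertion of Lemma \ref{Rise}, the terms of \eqref{Sum} with $i\geq n/2$ have total expectation at most
$$
C\kappa\sum_{l\in\Z}e^{-\alpha l}\min(u_l^{1/2},u_l^2)=\frac{C\kappa}m\sum_{l\in\Z}\min(u_l^{-1/2},u_l).
$$
The last series is bounded uniformly in $m$, and $\kappa/m\leq Cn^{-\beta}$. \qed

\subsection{Proof of Theorem \ref{Ex}}
From now on $j=0$. Take $x_0=e_2$ if $d=2$ and $x_0=e_3$ if $d\geq3$. Let $B_n=\ln\|g_{1,n}x_0\|$ for the walks defined above.

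\begin{lemma}\label{Size}
We have $\|B_n-\max_{0\leq k\leq n}T_k\|_{L^2}=O(\ln n)$. If $d\geq3$ and $\beta=1$, then $B_n/\ln n\to1/\alpha$ in $L^2$.
\end{lemma}
\begin{proof}
Let $\Sigma_n=\sum_{k=0}^nP_k$ if $d\geq3$, and $\Sigma_n=\sum_{k=0}^ne^{2T_k}$ if $d=2$. By \eqref{b2} and \eqref{Q}, both $\E'b_n^2$ and $\E'\|g_{1,n}x_0\|^2$ are comparable to $\Sigma_n$. Markov's inequality and \eqref{CW} show that $B_n-\frac12\ln\Sigma_n$ has uniformly exponential tails. This settles the case $d=2$.

For $d\geq3$ put $\Gamma_n=\frac12\ln\sum_{0\leq i\leq k\leq n}e^{2(W_k-W_i)}$. Then
$$
\max_{k\leq n}T_k\leq\tfrac12\ln\Sigma_n\leq\max_{k\leq n}T_k+\Gamma_n,
$$
and $\frac12\ln\Sigma_n=\Gamma_n$ when $\beta=1$. Since $\Gamma_n\geq H_n^0$, Lemma \ref{Rise} gives $\E e^{-\alpha\Gamma_n}\leq C/n$. For $0<\theta<\alpha$,
$$
\E e^{\theta\Gamma_n}\leq\sum_{0\leq i\leq k\leq n}\E e^{\theta(W_k-W_i)}\leq C_\theta n.
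$$
So $(\alpha^{-1}\ln n-\Gamma_n)^+$ and $(\Gamma_n-\theta^{-1}\ln n)^+$ are bounded in $L^2$. Letting $\theta\uparrow\alpha$, we get $\Gamma_n/\ln n\to1/\alpha$ in $L^2$.
\end{proof}

We first check that Proposition \ref{Rate} gives the true order of $\Delta_n$. As $g_{1,n}e_1=e_1$, \eqref{Lip} implies $K^2\Theta_n\geq\E B_n$. If $\beta=1$, then $\Theta_n$ is unbounded, and Theorem \ref{Gap} gives $\Delta_n\geq c/n$. If $\beta<1$, then $\E\max_{k\leq n}T_k\geq cn^{1-\beta}$, so $\Theta_n\asymp n^{1-\beta}$. For a large fixed integer $A$ we then have $An\Delta_n\geq\Theta_{An}-\Theta_n\geq n^{1-\beta}$. Thus $\Delta_n\asymp n^{-\beta}$ in every case.

\smallskip
\emph{Proof of (i).} Use the walk with $d=2$. Here $T_k$ is the simple random walk, and $n^{-1/2}\max_{k\leq n}T_k$ converges to $|\cN|$ in law, together with its moments. The claim follows from Lemma \ref{Size}.

\smallskip
\emph{Proof of (ii).} Use \eqref{tauD}. By Lemma \ref{Size}, $B_n/\sum_{k=1}^nk^{-\beta}$ converges in $L^2$ to a positive constant. Replace $g_1$ by $g_1\Pi$, where $\Pi$ is independent of everything else and is, with equal probabilities, the identity or the permutation matrix exchanging $e_1$ and $e_3$. The new value of $\Delta_n$ lies between the old values of $\Delta_{n+1}$ and $\Delta_n$. For the new walk $S_n=B_n\mathbf 1_{\{\Pi=I\}}$, and all the claims follow.

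\smallskip
\emph{Proof of (iii).} Use \eqref{tauR}, and multiply $g_k$ by the scalar $\exp(k^{\gamma-1/2}\zeta_k)$. This keeps the matrices uniformly bounded together with their inverses, and does not change $\Delta_n$. Now
$$
S_n=A_n+B_n,\qquad A_n=\sum_{k=1}^nk^{\gamma-1/2}\zeta_k,\qquad s_n^2:=\Var(A_n)\asymp n^{2\gamma}.
$$
Put $N_n=A_n/s_n$, $M_n=(B_n-\E B_n)/n^{1-\beta}$ and $\ve_n=n^{1-\beta}/s_n\to0$.

By the functional CLT for independent summands, $N_n$ and $(n^{\beta-1}T_{\lfloor nt\rfloor})_{0\leq t\leq1}$ converge jointly to $\cN$ and a continuous process $(\mathcal T_t)$. The limit is jointly Gaussian and centered, with $\mathcal T_0=0$ and $\varrho:=\E[\cN\mathcal T_1]>0$. Let $M=\max_t\mathcal T_t$. The variables $N_n$ and $n^{\beta-1}\max_{k\leq n}T_k$ are bounded in $L^4$. So by Lemma \ref{Size}, $(N_n,M_n)$ converges in law to $(\cN,M-\E M)$, together with its second moments. In particular $\lambda_n:=\E[N_nM_n]\to\lambda:=\E[\cN M]$.

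We have $\sigma_n/s_n=1+\ve_n\lambda_n+O(\ve_n^2)$. Hence $\sigma_n\asymp n^\gamma$ and
\begin{equation}\label{Expand}
\frac{S_n-\E S_n}{\sigma_n}=N_n+\ve_n(M_n-\lambda_nN_n)+O(\ve_n^2)\quad\text{in }L^2.
\end{equation}
Since $M\geq\max(0,\mathcal T_1)$, we have $\E[M|\cN]\geq\max(0,\varrho\cN)$. No affine function of $\cN$ satisfies this inequality. So there is a smooth function $h$, with $h'$ of compact support, such that
$$
a:=\E\big[h'(\cN)(M-\E M-\lambda\cN)\big]\neq0.
$$
Lindeberg's replacement argument gives $|\E h(N_n)-\E h(\cN)|\leq C/s_n=o(\ve_n)$. By \eqref{Expand} and Taylor's formula,
$$
\int h'(t)\big(\Phi(t)-F_n(t)\big)\,dt=\E h\Big(\frac{S_n-\E S_n}{\sigma_n}\Big)-\E h(\cN)=(a+o(1))\ve_n.
$$
The absolute value of the left hand side is at most $\|h'\|_1\|F_n-\Phi\|_\infty$, and also at most $\|h'\|_\infty\|F_n-\Phi\|_1$. Both lower bounds follow. \qed

\end{document}
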